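# Symmetric divergences and kernel scores: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waghmare and Ziegel (2025) showed that, when point masses are admissible forecasts and a continuity condition holds, a regular proper scoring rule has a symmetric divergence exactly when it is strongly equivalent to a kernel score. We derive the kernel representation by exchanging a forecast with a point mass and integrating once. The argument uses no supergradients, derivatives or continuity assumption, and it gives the kernel explicitly. We also determine when the kernel can be chosen non-negative.

## 1 Introduction

A proper scoring rule penalizes a forecaster who reports $\mathbb P$ when the outcome follows $\mathbb Q$. The expected excess penalty is the divergence $d(\mathbb P,\mathbb Q)$. It is often read as a squared distance, although it need not be symmetric. The logarithmic score, for instance, leads to the Kullback–Leibler divergence. Symmetry does hold for kernel scores (Dawid, 2007; Gneiting and Raftery, 2007), which include the Brier score, the continuous ranked probability score (CRPS) and the energy scores.

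The principal new result in the review of Waghmare and Ziegel (2025, Theorem 20, Section 3.1.2) is that symmetry characterizes kernel scores. Their proof starts from the supergradient representation of Gneiting and Raftery (2007) and assumes that the supergradients are weakly continuous. It shows that the entropy is Gateaux differentiable, differentiates the symmetry relation, and evaluates an iterated limit to show that increments of the supergradient are self-adjoint. It then represents these increments as integrals and recovers the entropy from them. We know of no other proof for general outcome spaces.

None of these steps is needed. If $S$ is the score and $H$ its entropy, symmetry of $d$ says that $S(\mathbb P,\mathbb Q)+H(\mathbb P)$ is symmetric in $\mathbb P$ and $\mathbb Q$. This expression is by definition an integral with respect to $\mathbb Q$. Hence it is also an integral with respect to $\mathbb P$, which is the kernel representation.

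### 1.1 Symmetry in earlier work

The link between symmetry and quadratic entropies is classical. Savage (1971) singled out squared error by symmetry when a scalar expectation is elicited. Selten (1998) used symmetry of the divergence, which he called neutrality, as one of the axioms for the quadratic score on finite outcome spaces. As we recall it, his argument also compares a forecast with point masses, and we claim no originality for that device. Waghmare and Ziegel (2025) likewise obtain their kernel by evaluation at point masses, after the differentiation steps. Adding $H(\mathbb P)+H(\mathbb Q)$ to $d$ is a form of polarization, familiar from the passage between negative and positive definite kernels (Berg et al., 1984, Chapter 3).

Symmetric Bregman divergences were characterized on the line by Bauschke and Borwein (2001) and on Euclidean spaces by Boissonnat et al. (2010). In infinite dimensions, Ovcharov (2018) treats twice differentiable entropies of a particular integral form. Tsuchida and Nielsen (2026, Theorem 12) treat twice continuously differentiable generators on Hilbert spaces. Our proofs use none of these results.

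### 1.2 Structure of the paper

Section 2 fixes the definitions. Section 3 states the characterization and settles the question of the sign of the kernel. Section 4 comments on measurability and on domains without point masses. The proofs are collected in the appendix.

## 2 Proper Scoring Rules

Throughout, $\mathcal P$ is a convex set of probability measures on a measurable space $(\mathcal Y,\mathcal F)$, and it contains every point mass $\delta_y$. A measurable function is *$\mathcal P$-integrable* if it is integrable under each member of $\mathcal P$. Such a function is finite everywhere.

A *scoring rule* is a map $S:\mathcal P\times\mathcal Y\to[-\infty,\infty]$, measurable in its second argument, for which all expected scores
$$S(\mathbb P,\mathbb Q)=\int S(\mathbb P,y)\,\mathrm d\mathbb Q(y),\qquad \mathbb P,\mathbb Q\in\mathcal P,$$
exist in $[-\infty,\infty]$. In particular, $S(\mathbb P,\delta_y)=S(\mathbb P,y)$.

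The *entropy* of $S$ is $H(\mathbb P)=S(\mathbb P,\mathbb P)$. The rule is *regular* if $H$ is finite and no expected score equals $-\infty$. Its *divergence* is then
$$d(\mathbb P,\mathbb Q)=S(\mathbb P,\mathbb Q)-H(\mathbb Q),$$
and the rule is *proper* if $d\ge0$. The value $d=+\infty$ is allowed.

Two scoring rules are *strongly equivalent* if they differ by a $\mathcal P$-integrable function of the outcome. Strong equivalence preserves regularity and the divergence, and therefore propriety.

## 3 Kernel Scores

A symmetric function $h:\mathcal Y\times\mathcal Y\to\mathbb R$ is a *conditionally negative definite kernel* if $\sum_{i,j}\alpha_i\alpha_jh(x_i,x_j)\le0$ for all $x_1,\dots,x_n\in\mathcal Y$ and all real $\alpha_1,\dots,\alpha_n$ with sum zero.

**Definition 1 (Kernel score).** A *kernel score* is a scoring rule of the form
$$S_h(\mathbb P,y)=\int h(y,x)\,\mathrm d\mathbb P(x)-\frac12\iint h(x',x)\,\mathrm d\mathbb P(x)\,\mathrm d\mathbb P(x'),\tag{1}$$
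where $h$ is a conditionally negative definite kernel, the integrals exist, and the iterated integral is finite.

Waghmare and Ziegel (2025) additionally normalize kernels to be non-negative. Their proof of the characterization produces a real-valued kernel, and they treat the normalization as no loss of generality. We separate the two matters, because the normalization can fail for heavy-tailed forecasts. Section 3.2 gives the exact condition under which it is possible.

### 3.1 Characterization

**Theorem 2.** *Let $S$ be a regular proper scoring rule on $\mathcal P$. Its divergence is symmetric if and only if $S$ is strongly equivalent to a kernel score. In that case $S$ is itself the kernel score $S_h$ with*
$$h(x,y)=S(\delta_x,y)+S(\delta_x,x).\tag{2}$$

This is the theorem of Waghmare and Ziegel (2025) with the continuity hypothesis removed, and with equality in place of strong equivalence in the conclusion. By Equation 2, a proper scoring rule with symmetric divergence is determined by the scores it gives to point forecasts.

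**Example 3 (CRPS).** For distributions on $\mathbb R$ with finite mean, let $S(\mathbb P,y)=\int(F_{\mathbb P}(u)-\mathbf 1\{y\le u\})^2\,\mathrm du$, where $F_{\mathbb P}$ is the distribution function of $\mathbb P$. The divergence $\int(F_{\mathbb P}-F_{\mathbb Q})^2\,\mathrm du$ is symmetric, and $S(\delta_x,y)=|x-y|$. Theorem 2 therefore returns the known identity
$$S(\mathbb P,y)=\mathbb E|X-y|-\tfrac12\mathbb E|X-X'|,$$
where $X,X'$ are independent with law $\mathbb P$ (see Gneiting and Raftery, 2007).

### 3.2 Non-negative kernels

Suppose that $S$ is regular and proper with symmetric divergence, and let $h$ be given by Equation 2. Put
$$\ell(y)=S(\delta_y,y),\qquad \rho(x,y)=d(\delta_x,\delta_y)=h(x,y)-\ell(x)-\ell(y).\tag{3}$$
The kernel $\rho$ is non-negative and vanishes on the diagonal. It is conditionally negative definite, since terms depending on only one variable cancel against coefficients with sum zero.

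**Theorem 4.** *In this setting, the following hold.*

1. *For each $\mathcal P$-integrable $f$, there is exactly one conditionally negative definite kernel $k$ with $S=S_k+f$, namely $k(x,y)=h(x,y)-f(x)-f(y)$. It is non-negative if and only if $f\le\ell$.*
2. *Let $\ell$ be measurable and let $\mathcal P_0=\{\mathbb P\in\mathcal P:\iint\rho\,\mathrm d\mathbb P\,\mathrm d\mathbb P<\infty\}$. Then $\ell$ is $\mathcal P_0$-integrable and $S=S_\rho+\ell$ on $\mathcal P_0\times\mathcal Y$. Moreover, $S$ is strongly equivalent on all of $\mathcal P$ to a kernel score with a non-negative kernel if and only if $\mathcal P_0=\mathcal P$.*

Thus a non-negative kernel works on all of $\mathcal P$ exactly when $\ell$ has a $\mathcal P$-integrable minorant, for example when $S$ is bounded below. For measurable $\ell$, the non-negative kernel $\rho$ works for every forecast at which its score is defined. The next example shows that more cannot be true, even under the continuity hypothesis of Waghmare and Ziegel (2025).

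**Example 5 (A weighted quadratic score).** Let $\mathcal Y=\{1,2,\dots\}$, write $p_n=\mathbb P(\{n\})$, and set
$$\mathcal P=\Big\{\mathbb P:\sum_n np_n^2<\infty\Big\},\qquad S(\mathbb P,y)=\sum_n np_n^2-2yp_y.$$
The class $\mathcal P$ is convex and contains the point masses. Expected scores are finite by the Cauchy–Schwarz inequality, and $d(\mathbb P,\mathbb Q)=\sum_n n(p_n-q_n)^2$. So $S$ is regular and proper with symmetric divergence. Its kernel is $h(x,y)=-2x\,\mathbf 1\{x=y\}$.

For the supergradients $S(\mathbb P,\cdot)$, weak continuity means that $S((1-t)\mathbb P+t\mathbb P',\mathbb Q)\to S(\mathbb P,\mathbb Q)$ as $t\downarrow0$, for all $\mathbb P,\mathbb P',\mathbb Q\in\mathcal P$. This holds because the expression is a polynomial in $t$.

However, $\ell(y)=-y$ has expectation $-\infty$ under $p_n=6/(\pi^2n^2)$, and this distribution belongs to $\mathcal P$. By Theorem 4, no non-negative kernel represents $S$ on all of $\mathcal P$, even up to strong equivalence.

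## 4 Limitations and Extensions

Our argument needs only iterated integrals, so we have not assumed joint measurability. The kernel in Equation 2 is jointly measurable exactly when the map $(x,y)\mapsto S(\delta_x,y)=h(x,y)-\frac12h(x,x)$ is. By Theorem 4, every other representing kernel differs from $h$ by $f(x)+f(y)$ with $f$ being $\mathcal P$-integrable. Hence, if any representing kernel is jointly measurable, or integrable under the product measures $\mathbb P\otimes\mathbb Q$, then so is $h$.

Without point masses a kernel need not exist, as Waghmare and Ziegel (2025) point out for the quadratic score on Lebesgue densities. The algebraic part of the argument still applies. Let $\Phi$ be a real function on a convex subset of a vector space, and let
$$D(p,q)=\Phi(p)-\Phi(q)-g_q(p-q)$$
for arbitrary linear functionals $g_q$. Then $\Phi(p)+\Phi(q)-D(p,q)$ is affine in $p$. If $D$ is symmetric, this expression is also affine in $q$, and on the diagonal it equals $2\Phi$. In this sense every symmetric Bregman divergence has a quadratic generator, with no smoothness assumption.

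## References

Bauschke, H. H. and Borwein, J. M. (2001). Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, 23–36. Elsevier.

Berg, C., Christensen, J. P. R. and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.

Boissonnat, J.-D., Nielsen, F. and Nock, R. (2010). Bregman Voronoi diagrams. *Discrete & Computational Geometry* 44, 281–307.

Dawid, A. P. (2007). The geometry of proper scoring rules. *Annals of the Institute of Statistical Mathematics* 59, 77–93.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102, 359–378.

Ovcharov, E. Y. (2018). Proper scoring rules and Bregman divergence. *Bernoulli* 24, 53–79. arXiv:1502.01178.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

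Selten, R. (1998). Axiomatic characterization of the quadratic scoring rule. *Experimental Economics* 1, 43–61.

Tsuchida, R. and Nielsen, F. (2026). Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047.

Waghmare, K. and Ziegel, J. (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.

## Appendix

## A Proofs for Section 3.1

**Proof of Theorem 2.** Define
$$B(\mathbb P,\mathbb Q)=S(\mathbb P,\mathbb Q)+H(\mathbb P)=d(\mathbb P,\mathbb Q)+H(\mathbb P)+H(\mathbb Q).$$
By regularity, $B$ takes values in $(-\infty,\infty]$, and $B(\mathbb P,\mathbb P)=2H(\mathbb P)$ is finite. The second expression shows that $B$ is symmetric exactly when $d$ is. The first shows that
$$B(\mathbb P,\mathbb Q)=\int B(\mathbb P,\delta_x)\,\mathrm d\mathbb Q(x).\tag{4}$$

*Symmetry implies the kernel representation.* Let $d$ be symmetric and put $h(x,y)=B(\delta_x,\delta_y)$. This function is symmetric and agrees with Equation 2. By symmetry and Equation 4,
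$$S(\mathbb P,y)+H(\mathbb P)=B(\mathbb P,\delta_y)=B(\delta_y,\mathbb P)=\int h(y,x)\,\mathrm d\mathbb P(x).\tag{5}$$
Integrating over $y$ with respect to $\mathbb P$ gives $2H(\mathbb P)=\iint h\,\mathrm d\mathbb P\,\mathrm d\mathbb P$. Substituting this into Equation 5 gives $S=S_h$.

It remains to check that $h$ is finite and conditionally negative definite. By Equation 4 and symmetry, $B$ is affine in each argument. Hence
$$8H\big(\tfrac12\mathbb P+\tfrac12\mathbb Q\big)=B(\mathbb P,\mathbb P)+2B(\mathbb P,\mathbb Q)+B(\mathbb Q,\mathbb Q),$$
so $B$, and with it $h$, is finite.

Now let $\alpha_1,\dots,\alpha_n$ have sum zero and not all vanish. Put $c=\sum_i\alpha_i^+=\sum_i\alpha_i^-$. The measures $\mathbb P=c^{-1}\sum_i\alpha_i^+\delta_{x_i}$ and $\mathbb Q=c^{-1}\sum_i\alpha_i^-\delta_{x_i}$ lie in $\mathcal P$, and
$$\sum_{i,j}\alpha_i\alpha_jh(x_i,x_j)=c^2\big[B(\mathbb P,\mathbb P)-2B(\mathbb P,\mathbb Q)+B(\mathbb Q,\mathbb Q)\big]=-2c^2d(\mathbb P,\mathbb Q)\le0.$$

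*The kernel representation implies symmetry.* Strong equivalence preserves regularity and $d$, so we may assume that $S=S_k$ for a kernel $k$. Equation 1 gives $H(\mathbb P)=\frac12\iint k\,\mathrm d\mathbb P\,\mathrm d\mathbb P$, and thus
$$B(\mathbb P,\mathbb Q)=\iint k(y,x)\,\mathrm d\mathbb P(x)\,\mathrm d\mathbb Q(y).$$
For a non-negative, jointly measurable $k$, this is symmetric by Tonelli's theorem.

For a general $k$, propriety replaces Tonelli's theorem. By regularity, neither the inner nor the outer integral takes the value $-\infty$, so $B$ is affine in each argument. Expanding the finite number $H(\frac12\mathbb P+\frac12\mathbb Q)$ shows again that $B$ is finite. For $\mathbb P_t=(1-t)\mathbb P+t\mathbb Q$,
$$0\le2d(\mathbb P,\mathbb P_t)=2B(\mathbb P,\mathbb P_t)-B(\mathbb P,\mathbb P)-B(\mathbb P_t,\mathbb P_t)=t\big[B(\mathbb P,\mathbb Q)-B(\mathbb Q,\mathbb P)\big]+O(t^2).$$
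Taking $t>0$ small gives $B(\mathbb P,\mathbb Q)\ge B(\mathbb Q,\mathbb P)$. Exchanging $\mathbb P$ and $\mathbb Q$ gives equality. ∎

## B Proofs for Section 3.2

**Proof of Theorem 4.** *Part 1.* The kernel $k(x,y)=h(x,y)-f(x)-f(y)$ is conditionally negative definite, and substitution in Equation 1 gives $S_k=S_h-f=S-f$.

Conversely, if $S=S_k+f$, then $S(\delta_x,y)=k(x,y)-\frac12k(x,x)+f(y)$. Equation 2 then gives $h(x,y)=k(x,y)+f(x)+f(y)$, which proves uniqueness.

By Equation 3,
$$k(x,y)=\rho(x,y)+(\ell-f)(x)+(\ell-f)(y).$$
Since $\rho$ is non-negative and vanishes on the diagonal, $k\ge0$ if and only if $f\le\ell$.

*Part 2.* Fix $\mathbb P\in\mathcal P$. Propriety gives $\ell(y)\le S(\mathbb P,y)$, and the right-hand side is $\mathbb P$-integrable. So $m=\int\ell\,\mathrm d\mathbb P$ exists in $[-\infty,\infty)$. By Equations 3 and 5,
$$\int\rho(y,x)\,\mathrm d\mathbb P(x)=S(\mathbb P,y)+H(\mathbb P)-\ell(y)-m.$$
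If $m=-\infty$, this is infinite for every $y$, so $\mathbb P\notin\mathcal P_0$. If $m$ is finite, then $\iint\rho\,\mathrm d\mathbb P\,\mathrm d\mathbb P=2H(\mathbb P)-2m$. In that case $\mathbb P\in\mathcal P_0$ and $S_\rho(\mathbb P,y)=S(\mathbb P,y)-\ell(y)$.

Thus $\mathcal P_0$ consists exactly of those members of $\mathcal P$ under which $\ell$ is integrable. If $\mathcal P_0=\mathcal P$, then $\rho$ is the required non-negative kernel. Conversely, if some non-negative kernel works on $\mathcal P$, Part 1 provides a $\mathcal P$-integrable $f\le\ell$. Then $m>-\infty$ for every $\mathbb P\in\mathcal P$, and $\mathcal P_0=\mathcal P$. ∎
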